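# Approximation Schemes for the Fair Frontier of a Dynamic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

An allocation serving $m$ users is fair and efficient when its vector of cumulative ordered outcomes is nondominated. We consider discrete problems given by an explicit dynamic program of size $N$. We compute one set of feasible allocations that approximates every such vector, in all $m$ coordinates at once, within a factor $1+\varepsilon$. The running time is $(m/\varepsilon)^{O(1/\sqrt\varepsilon)}N^{O(1)}$ when the outcomes are nonnegative costs, and $(mU)^{O(1/\sqrt\varepsilon)}N^{O(1)}$ when they are benefits in $\{0\}\cup[1,U]$. The order $1/\sqrt\varepsilon$ of the exponent is optimal. This holds unconditionally for the size of the set, and under the Exponential Time Hypothesis even for finding one compromise solution. As a consequence, minimizing an arbitrary monotone symmetric norm has a polynomial-time approximation scheme for paths in directed graphs and for facility location on trees. The main tool is a theorem on any number of nonnegative additive criteria: their attainable vectors in a given grid can be found, up to one cell, in time polynomial in $N$ and the number of cells.

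**Key Words.** Multiple Criteria, Fairness, Lorenz Dominance, Dynamic Programming, Approximation Schemes.

## 1 Introduction

A decision maker who divides resources among many users can rarely say in advance how much efficiency should be given up for equity. Equitable optimization therefore keeps every allocation that is nondominated under impartiality, monotonicity and the principle of transfers (Kostreva and Ogryczak, 1999; Eichfelder, Karsu and Ulus, 2026). Ogryczak (2005) describes these allocations by two multiple criteria models, one based on ordered outcomes and the other on shortfalls to ordered targets. For large problems he proposes to retain only some of the criteria, and he proves that a rough, qualitative form of fairness survives. This raises a basic question. Can the whole variety of fair solutions of a discrete problem be generated, to a prescribed accuracy, in time polynomial in the number of users?

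Classical multicriteria approximation does not answer it. Its schemes are polynomial for a fixed number $d$ of criteria (Warburton, 1987; Papadimitriou and Yannakakis, 2000; Tsaggouris and Zaroliagis, 2009), as are their versions for Lorenz dominance (Perny, Weng, Goldsmith and Hanna, 2013).

For cost outcomes, symmetry helps. Logarithmically many ordered criteria suffice, and a representative set of polynomial size exists (Chakrabarty and Swamy, 2019; Gupta, Moondra and Singh, 2023). A single ordered weighted average with monotone weights even reduces to polynomially many additive objectives (Chakrabarty and Swamy, 2019; see also Aouad and Segev, 2019). In a discrete problem, however, a fair solution need not optimize any such average. To reach all fair solutions one has to control $d\asymp\log m$ additive criteria simultaneously.

The obstacle is accumulated rounding error. A dynamic program with $N$ steps keeps about $(N/\varepsilon)^d$ labels, and balancing the recursion leaves $(\varepsilon^{-1}\log N)^d$. Both numbers are superpolynomial when $d\asymp\log N$. For minimizing a monotone symmetric norm of the arc lengths of a path, the best polynomial-time guarantee known to us is $O(\log\log n)$ on $n$ vertices (Chen, Li, Rabani and Zhang, 2025).

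We remove this obstacle. For explicit dynamic programs, $d$ budgets on nonnegative additive criteria can be met within $1+\varepsilon$ in time $\varepsilon^{-O(d)}N^{O(1)}$, and each criterion may have its own accuracy. Combined with suitably chosen targets, this answers the question above for arbitrary nonnegative costs and for benefits of polynomially bounded range. In particular, the guarantee for paths becomes $1+\varepsilon$.

Section 2 defines the model. Section 3 proves the theorem on additive criteria, and Section 4 derives the approximation of all fair solutions from it. Section 5 shows that the exponent has the right order and that some restriction on the range of benefits is necessary unless P = NP.

## 2 Fair frontiers and dynamic programs

A *dynamic program* consists of finitely many items, finitely many states, a root state, and rules of the forms
$$\sigma\to e\qquad\text{and}\qquad\sigma\to\sigma'\sigma'',$$
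where $e$ is an item and $\sigma,\sigma',\sigma''$ are states. A *derivation* from $\sigma$ is a finite binary tree of states with root $\sigma$. It uses a rule of the second form at each inner node and a rule of the first form at each leaf. Its *pattern* is the multiset of items at the leaves. Let $S(\sigma)$ be the set of these patterns. The feasible set $Q$ is $S(\text{root})$.

We assume that every state has a derivation. The *size* $N$ bounds both the binary length of the input and the number of leaves of any derivation. Rules with other numbers of states on the right can be simulated with auxiliary states and dummy items.

A criterion is *additive* if $w(x)=\sum_{e\in x}w(e)$, with rational item values. It is *nonnegative* if all $w(e)\ge0$. We fix one additive criterion $c$, the resource consumption, which will be treated exactly. All algorithms below are deterministic, all logarithms are binary, and all constants in $O(\cdot)$ are absolute.

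In an allocation problem each item carries one nonnegative rational outcome or none. Every $x\in Q$ carries $m$ outcomes, which form a vector $\mathbf f(x)$. For $\mathbf y\in\mathbb R^m$ let $\theta_1(\mathbf y)\le\dots\le\theta_m(\mathbf y)$ be its ordered coordinates, and put
$$\bar\theta_k(\mathbf y)=\sum_{i\le k}\theta_i(\mathbf y),\qquad T_k(\mathbf y)=\sum_{i>m-k}\theta_i(\mathbf y).$$
Fair dominance is Pareto dominance for the totals of the $k$ worst outcomes, $k=1,\dots,m$. These totals are the $\bar\theta_k$ for benefits and the $T_k$ for costs (Ogryczak, 2005, Theorem 5).

We say that $\mathbf y'$ *$\varepsilon$-covers* $\mathbf y$ if, for every $k$,
$$(1+\varepsilon)\bar\theta_k(\mathbf y')\ge\bar\theta_k(\mathbf y)\quad\text{(benefits)},\qquad T_k(\mathbf y')\le(1+\varepsilon)T_k(\mathbf y)\quad\text{(costs)}.$$
A set $R\subseteq Q$ is an *$\varepsilon$-fair frontier* if for every $x\in Q$ there is $x'\in R$ such that $\mathbf f(x')$ $\varepsilon$-covers $\mathbf f(x)$ and $c(x')\le c(x)$. The last condition preserves any budget on $c$ exactly. Throughout, $0<\varepsilon\le1/2$.

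## 3 Many additive criteria

A *system* $(\mathbf w,\mathbf b)$ consists of nonnegative additive criteria $w_1,\dots,w_d$ and rational bounds $b_1,\dots,b_d\ge2$. A pattern $x'$ *$\tau$-represents* $x$ if
$$\|\mathbf w(x')-\mathbf w(x)\|_\infty\le\tau\qquad\text{and}\qquad c(x')\le c(x).$$

**Theorem 1** *Let a dynamic program and a system $(\mathbf w,\mathbf b)$ have total size $N$, and let $V=\prod_jb_j$. In time $(NV)^{O(1)}$ one can compute $R\subseteq Q$ such that every $x\in Q$ with $\mathbf w(x)\le\mathbf b$ is $1$-represented by a member of $R$. The exponent does not depend on $d$.*

The idea is to cut a pattern into pieces and to approximate each piece very accurately in far fewer criteria, which are aggregates of the original ones. If the aggregates for each piece are chosen according to the errors already made, those errors do not accumulate. The algorithm tries all choices of aggregates and recurses.

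### 3.1 Pieces

We use partial derivations, as in the depth reduction of arithmetic circuits (Valiant, Skyum, Berkowitz and Rackoff, 1983). Let $S(\sigma,\pi)$ be the set of patterns of derivations from $\sigma$ in which exactly one leaf, the *hole*, has state $\pi$ and is left without a rule. States and pairs of states are called *types*.

The *atoms* are the patterns $\{e\}\in S(\sigma)$ for rules $\sigma\to e$, and $\emptyset\in S(\sigma,\sigma)$. With $+$ denoting multiset union, we have
$$S(\sigma')+S(\sigma'')\subseteq S(\sigma),\qquad S(\sigma',\pi)+S(\sigma'')\subseteq S(\sigma,\pi)\tag{1}$$
whenever $\sigma\to\sigma'\sigma''$ or $\sigma\to\sigma''\sigma'$ is a rule. For all states we also have
$$S(\sigma,\pi)+S(\pi)\subseteq S(\sigma),\qquad S(\sigma,\pi)+S(\pi,\pi')\subseteq S(\sigma,\pi').\tag{2}$$

A pattern is *assembled from $s$ pieces* if it is obtained from $s$ patterns of specified types by $s-1$ applications of (1) and (2). Replacing each piece by any pattern of the same type preserves the type of the result. By (1), every pattern of any type is assembled from at most $N$ atoms.

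**Lemma 1** *Let $\omega$ be a nonnegative additive criterion, let $K\ge1$ be an integer and let $\kappa>0$. A pattern $x$ of any type with $\omega(x)\le K\kappa$ is assembled from at most $5K$ pieces, each of which is an atom or has $\omega$-value at most $2\kappa$.*

**Proof.** Read the leaves of a derivation of $x$ from left to right and add up their $\omega$-values. Mark each leaf at which the integer part of the running sum divided by $\kappa$ increases. Mark also the hole, or the first leaf if there is no hole. At most $K+1$ leaves are marked, and each run of unmarked leaves has value less than $\kappa$.

The marked leaves and their lowest common ancestors form a skeleton with at most $2K+1$ nodes. For a skeleton node $u$, let $u^+$ be that child of its skeleton parent whose subtree contains $u$. For the top skeleton node, let $u^+$ be the root. The partial derivation from $u^+$ with hole $u$ contains at most two runs of unmarked leaves, so its value is less than $2\kappa$.

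Take as pieces these partial derivations and the marked leaves. There are at most $3K+2$ of them. To assemble $x$, apply (1) at each inner skeleton node and (2) between each $u$ and $u^+$. □

The next lemma is the usual trimming of a dynamic program (see Woeginger, 2000).

**Lemma 2** *Suppose we are given a system $(\mathbf w,\mathbf b)$, a pool of patterns of each type, an integer $s\ge1$ and $0<\tau\le1/(4s)$. Put $C=\prod_j\bigl(1+(b_j+1)/\tau\bigr)$. In time polynomial in $N$, $s$, $C$ and the pool sizes, one can compute at most $sC$ patterns of each type with the following property. Every pattern $x$ that is assembled from at most $s$ pool members and has $w_j(x)\le b_j+1/2$ for all $j$ is $2s\tau$-represented by a computed pattern of its type.*

**Proof.** To trim a set, discard its members with some $w_j>b_j+1$. In each cell of the grid of mesh $\tau$, keep one remaining member of least consumption.

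For each type $\alpha$, let $R_1(\alpha)$ be the trimmed pool. For $2\le k\le s$, obtain $R_k(\alpha)$ by trimming the union of the sets $R_i(\alpha')+R_{k-i}(\alpha'')$. The union runs over $0<i<k$ and over all inclusions $S(\alpha')+S(\alpha'')\subseteq S(\alpha)$ in (1) and (2). Return $\bigcup_kR_k(\alpha)$.

By induction, a part of the assembly of $x$ with $k$ pieces is $(2k-1)\tau$-represented in the corresponding set $R_k$. Indeed, the errors of its two parts add, and trimming contributes at most $\tau$. By nonnegativity, the candidate has $w_j\le w_j(x)+2s\tau\le b_j+1$, so it is not discarded. □

### 3.2 Aggregation

A *$\tau$-net* of a system is a set of patterns of each type such that every pattern $x$ with $\mathbf w(x)\le\mathbf b$ is $\tau$-represented by a member of the same type.

Fix an integer $\beta\ge2^9$ and put
$$\eta=\beta^{-5},\qquad s=\beta^9,\qquad\tau=\beta^{-14}.$$
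Call a criterion *active* if its bound is at most $\beta$, and *passive* otherwise. Let the active criteria be $w_1,\dots,w_a$, where $a\ge1$. An *aggregation* of the system is specified by

- a partition of $\{1,\dots,a\}$ into at most $a/\beta+1$ intervals, and
- multipliers $\lambda_1,\dots,\lambda_a\in\{0,\eta,2\eta,\dots,2\}$.

It keeps the passive criteria with their bounds. It replaces the active ones by the criteria
$$\sum_{j\in I}w_j\quad\text{for each interval }I,\qquad\text{and}\qquad\frac1a\sum_{j=1}^a\lambda_jw_j,\tag{3}$$
each with bound $\beta$. There are at most $2^a(2\beta^5+1)^a\le\beta^{6a}$ aggregations.

**Lemma 3** *Let the pools contain all atoms and a $\tau$-net of every aggregation. Then every pattern $x$ with $\mathbf w(x)\le\mathbf b$ is $1/(2\beta)$-represented by a pattern of the same type that is assembled from at most $s$ pool members.*

**Proof.** Put $\omega=w_1+\dots+w_a$, so that $\omega(x)\le a\beta$. Apply Lemma 1 with $K=2\beta^8$ and $\kappa=a\beta^{-7}/2$. This gives at most $s$ pieces $x_1,x_2,\dots$, and each piece that is not an atom has $\omega(x_i)\le a\beta^{-7}$.

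We replace the pieces one at a time by pool members $x_i'$ of the same type. Let $E\in\mathbb R^a$ be the error accumulated in the active criteria. We maintain that after $i$ steps
$$\|E\|_\infty\le\frac1{4\beta}+\eta+i\tau,\qquad\|E\|_2^2\le8\eta\sum_{l\le i}\omega(x_l)+5ai\tau.\tag{4}$$
This holds for $i=0$. Since $s\tau=\eta$, it implies
$$\|E\|_\infty\le\frac1{2\beta},\qquad\|E\|_2^2\le9a\beta^{-4}.\tag{5}$$

Suppose that (4) holds after $i-1$ steps. If $x_i$ is an atom, keep it. Otherwise, mark an index $j\le a$ in either of two cases:

- $|E_j|\ge1/(4\beta)$;
- the integer part of $\eta^{-1}\sum_{l\le j}w_l(x_i)$ exceeds that of $\eta^{-1}\sum_{l<j}w_l(x_i)$.

By (5), the first case applies to at most $144a/\beta^2$ indices. The second applies to at most $\omega(x_i)/\eta\le a/\beta^2$ indices. Partition the indices into marked singletons and maximal unmarked runs. The number of intervals is at most $290a/\beta^2+1\le a/\beta+1$. Each unmarked run $I$ satisfies $\sum_{j\in I}w_j(x_i)<\eta$.

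Choose the multipliers so that $|\lambda_j-1-E_j|\le\eta$. By nonnegativity and the bound on $\omega(x_i)$, the piece $x_i$ satisfies all bounds of the resulting aggregation. Let $x_i'$ be its representative in the net of that aggregation, and put $\Delta_j=w_j(x_i')-w_j(x_i)$ for $j\le a$.

If $j$ is marked, then $|\Delta_j|\le\tau$. If $j$ is unmarked, then $|E_j|<1/(4\beta)$, and both $w_j(x_i)$ and $w_j(x_i')$ lie in $[0,\eta+\tau]$. This proves the first inequality of (4) for $E+\Delta$. It also gives $\|\Delta\|_\infty\le2\eta$.

Accuracy in the criteria (3) yields
$$\Bigl|\sum_j\Delta_j\Bigr|\le a\tau,\qquad\Bigl|\sum_j\lambda_j\Delta_j\Bigr|\le a\tau.$$
Hence $\|\Delta\|_1\le\omega(x_i)+\omega(x_i')\le2\omega(x_i)+a\tau$. By the choice of multipliers, $\langle E,\Delta\rangle\le2a\tau+\eta\|\Delta\|_1$. Therefore
$$\|E+\Delta\|_2^2-\|E\|_2^2\le4a\tau+4\eta\|\Delta\|_1\le8\eta\,\omega(x_i)+5a\tau,$$
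which proves the second inequality of (4).

At the end, the active errors are bounded by (5), and each passive error is at most $s\tau\le1/(2\beta)$. No replacement has increased the consumption. □

Two devices in this proof have well-known relatives. Making each increment nearly orthogonal to the current error goes back to Blackwell (1956). Freezing the few dangerous coordinates is familiar from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015). Here they serve to reduce the number of criteria.

### 3.3 The recursion

**Proof of Theorem 1.** Let $\beta_0=2^9$ and $\beta_{i+1}=\beta_i^{14}$. Let $h$ be the least index with $\beta_h\ge V$. A call at level $i$ receives a system and returns a $\beta_i^{-1}$-net of it. We start with the given system at level $0$ and output the patterns of the root type.

At a level $i<h$, put $\beta=\beta_i$ and call level $i+1$ for every aggregation. Pool the results with the atoms, and apply Lemma 2 with $s=\beta^9$ and $\tau=\beta^{-14}$. By Lemmas 2 and 3, the total error is at most $1/(2\beta)+2\beta^{-5}\le1/\beta$. If no criterion is active, simply pass the system to level $i+1$.

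At level $h$, apply Lemma 2 to the atoms, with $s=N$ and $\tau=1/(2N\beta_h)$. This gives the required net, so the algorithm is correct.

To bound the time, put $\ell_i=\log\beta_i$. Let $d_i$ be the number of original criteria that first become active at level $i$. Each of them has $\ell_i\le14\log b_j$. Thus
$$\sum_{i\le h}d_i\ell_i\le14\log V,\qquad\sum_{i\le h}\ell_i=O(\log V).$$
A system at level $i$ has at most $a_i$ active criteria, where $a_0=d_0$ and $a_{i+1}=a_i/\beta_i+2+d_{i+1}$. Since $14/\beta_i\le1/2$,
$$a_{i+1}\ell_{i+1}\le\tfrac12a_i\ell_i+(2+d_{i+1})\ell_{i+1}.$$
Summing gives $\sum_{i\le h}a_i\ell_i=O(\log V)$, that is,
$$\prod_{i\le h}\beta_i^{a_i}=V^{O(1)}.\tag{6}$$

A call at level $i$ makes at most $\beta_i^{6a_i}$ further calls. By (6), there are $V^{O(1)}$ calls in all.

At a level $i<h$ we have $s\le V^9$. Each active criterion contributes a factor at most $\beta_i^{16}$ to the number $C$ of Lemma 2. Each passive criterion is an original one and contributes at most $b_j^{16}$. Hence $C=V^{O(1)}$.

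At level $h$ all criteria are active. Since $\beta_h\ge V$, (6) gives $a_h=O(1)$. Hence $C=(NV)^{O(1)}$.

It follows that all nets and pools have size $(NV)^{O(1)}$. The aggregated item values have length polynomial in $N+\log V$. This proves the time bound. □

**Corollary 1** *Consider a dynamic program with $d$ nonnegative additive criteria and total size $N$.*

*(a) Given positive budgets $B_j$ that can be met simultaneously, one can find in time $\varepsilon^{-O(d)}N^{O(1)}$ a feasible pattern with all $w_j\le(1+\varepsilon)B_j$. Its consumption is at most that of any feasible pattern meeting the budgets.*

*(b) Suppose the criteria take integer values at most $W\ge2$ on $Q$. Then a subset of $Q$ that approximates every attainable vector within $1+\varepsilon$ in each criterion can be computed in time $(\varepsilon^{-1}\log W)^{O(d)}N^{O(1)}$.*

**Proof.** For (a), apply Theorem 1 to the criteria $w_j/(\varepsilon B_j)$ with bounds $1/\varepsilon$. Among the output patterns within the relaxed budgets, take one of least consumption.

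For (b), apply it to $4w_j/(\varepsilon B_j)$ with bounds $4/\varepsilon$, for all choices of powers of two $B_j\in[1/2,2W]$. For a given $x$, take the least $B_j\ge w_j(x)$. The error is at most $\varepsilon w_j(x)/2$ when $w_j(x)>0$. When $w_j(x)=0$, it vanishes by integrality. □

## 4 Ordered targets

The totals of the worst outcomes are not additive, but the shortfalls and excesses
$$F_{\mathbf y}(v)=\sum_i(v-y_i)_+,\qquad H_{\mathbf y}(v)=\sum_i(y_i-v)_+$$
are. The duality between the two models of Ogryczak (2005) takes the following elementary form. For all $v$ and $k$,
$$\bar\theta_k(\mathbf y)\ge kv-F_{\mathbf y}(v),\qquad T_k(\mathbf y)\le kv+H_{\mathbf y}(v).\tag{7}$$
Moreover, writing $\theta_i=\theta_i(\mathbf y)$,
$$\begin{aligned}kv-F_{\mathbf y}(v)&=\sum_{i\le k}\min\{\theta_i,v\}&&\text{if }v\le\theta_k,\\ kv+H_{\mathbf y}(v)&=\sum_{i>m-k}\max\{\theta_i,v\}&&\text{if }v\ge\theta_{m-k+1}.\end{aligned}\tag{8}$$

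We need to determine these functions accurately while keeping the number $V$ small. A *test* consists of a function $\varphi:\mathbb R_+\to\mathbb R_+$, a bound $g$ and a tolerance $t$, where $g\ge2t>0$. Write $\varphi(\mathbf y)=\sum_i\varphi(y_i)$. A *scheme* is a finite list of tests, and its *volume* is the product of their ratios $g/t$.

A vector $\mathbf y$ *fits* a scheme if $\varphi(\mathbf y)\le g$ in every test. A vector $\mathbf y'$ *matches* $\mathbf y$ if $|\varphi(\mathbf y')-\varphi(\mathbf y)|\le t$ in every test. Applied to the criteria $\varphi/t$, Theorem 1 finds a matching feasible pattern, of no greater consumption, for every feasible pattern that fits. The time is polynomial in $N$ and the volume.

### 4.1 Two families of tests

The first family controls $F$ between two targets. It uses adaptive bisection in the manner of Birman and Solomyak (1967). Its exponent is that of the metric entropy of convex functions (Bronshtein, 1976).

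**Lemma 4** *Let $0\le u<v$, $B>0$ and $0<\delta\le1$. One can list $2^{O(1/\sqrt\delta)}$ schemes, each of volume $2^{O(1/\sqrt\delta)}$, with the following property. If*
$$(v-u)\,\#\{i:u<y_i<v\}\le2B,$$
*then $\mathbf y$ fits a listed scheme for which every matching $\mathbf y'$ satisfies*
$$\max_{[u,v]}|F_{\mathbf y'}-F_{\mathbf y}|\le\max_{\{u,v\}}|F_{\mathbf y'}-F_{\mathbf y}|+4\delta B.$$
*The same inequality holds with $H$ in place of $F$.*

**Proof.** For an interval $I$ obtained from $[u,v]$ by repeated bisection, put
$$\mu(I)=\frac{|I|\cdot\#\{i:y_i\in\operatorname{int}I\}}{\delta B}.$$
At depth $h$ these numbers sum to at most $2^{1-h}/\delta$. For an integer $l\ge0$, the number of intervals with $\mu(I)>2^l$ is therefore at most
$$\sum_{h\ge0}\min\{2^h,\,2^{1-h-l}/\delta\}=O(2^{-l/2}\delta^{-1/2}).\tag{9}$$

Label $I$ with the least integer $\gamma(I)\ge0$ such that $\mu(I)\le2^{\gamma(I)}$. Starting from $[u,v]$, bisect each interval with a positive label. Bisection at least halves $\mu$, so the labels strictly decrease along each branch of the resulting tree.

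Summing (9) over $l$ gives $\sum_I\gamma(I)=O(\delta^{-1/2})$. The tree has at most $1+2\sum_I\gamma(I)$ nodes, and it is determined by its labels written in unary in preorder. We can thus list $2^{O(1/\sqrt\delta)}$ labelled trees that include all those which occur.

For each node $I=[a,b]$ take the test
$$\varphi_I(z)=\tfrac12\bigl(\min\{z-a,b-z\}\bigr)_+,\qquad g=2^{\gamma(I)+1}\delta B,\qquad t=2^{-\gamma(I)}\delta B.$$
The volume is $\prod_I2^{2\gamma(I)+1}=2^{O(1/\sqrt\delta)}$. The vector $\mathbf y$ fits because $\varphi_I(\mathbf y)\le\mu(I)\delta B/4$. Also,
$$\varphi_I(\mathbf y)=\tfrac12\bigl(F_{\mathbf y}(a)+F_{\mathbf y}(b)\bigr)-F_{\mathbf y}\bigl(\tfrac{a+b}2\bigr).\tag{10}$$

Let $\mathbf y'$ match $\mathbf y$, and put $D=F_{\mathbf y'}-F_{\mathbf y}$. By (10), the value of $|D|$ at the midpoint of $I$ exceeds its larger endpoint value by at most $2^{-\gamma(I)}\delta B$. The inner nodes of a branch have distinct positive labels. Hence $|D|\le\max\{|D(u)|,|D(v)|\}+\delta B$ at the endpoints of all leaves.

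On a leaf $I$, both $\varphi_I(\mathbf y)$ and $\varphi_I(\mathbf y')$ are at most $5\delta B/4$. The gap between a convex function and its chord is nonnegative and concave, so it is at most twice its midpoint value. Thus $D$ differs from its chord on $I$ by at most $5\delta B/2$. This proves the inequality. The function $H_{\mathbf y}$ is also convex and satisfies (10), so the same argument applies to it. □

For benefits there is a further difficulty. The number of users below a target may be needed to an accuracy much finer than its own magnitude. The second family obtains this accuracy from counts in intervals.

**Lemma 5** *Let $v_1<\dots<v_r$, and put $n_j(\mathbf y)=\#\{i:y_i<v_j\}$ and $n_0=0$. Let $g_j,t_j>0$ satisfy $t_j\le g_j$, and $t_j\le g_{j+1}$ for $j<r$. One can construct a scheme of volume at most $8^r\prod_jg_j/t_j$ with two properties:*

- *every $\mathbf y$ with $n_j(\mathbf y)-n_{j-1}(\mathbf y)\le g_j$ for all $j$ fits it;*
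- *if $\mathbf y'$ matches $\mathbf y$, then $|n_j(\mathbf y')-n_j(\mathbf y)|\le t_j$ for all $j$.*

**Proof.** We use induction on $r$, starting with the empty scheme for $r=0$. Put $t_0=0$, $v_0=-\infty$ and $\Pi=\prod_{j\ge1}g_j/t_j$.

Choose $i$ with $g_i$ smallest. Write $\{i-1,i\}=\{j,j'\}$ with $t_j\ge t_{j'}$, so that $j\ne0$. Take the indicator of $[v_{i-1},v_i)$ as a test, with bound $g_i$ and tolerance $t_j/2$. This is allowed because $t_j\le g_i$.

Now delete the target $v_j$ and halve $t_{j'}$. Replace $g_j$ and $g_{j+1}$ by their sum, or drop $g_r$ if $j=r$. The hypotheses are preserved. Since $g_i$ was smallest, the new product is at most $4\Pi t_j/g_i$.

Add the scheme given by induction. The total volume is at most
$$\frac{2g_i}{t_j}\cdot8^{r-1}\cdot\frac{4\Pi t_j}{g_i}=8^r\Pi.$$
The error at the deleted target is at most $t_{j'}/2+t_j/2\le t_j$. □

### 4.2 The approximation schemes

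**Theorem 2** *Let a dynamic program of size $N$ have $m$ benefit outcomes with values in $\{0\}\cup[1,U]$, where $U\ge2$. An $\varepsilon$-fair frontier can be computed in time $(mU)^{O(1/\sqrt\varepsilon)}N^{O(1)}$.*

**Proof.** Let $\delta$ be the power of two in $(\varepsilon/40,\varepsilon/20]$, and put $\Lambda=\log(mU)$. Let $G$ be the grid of numbers $2^h(1+i\delta)$, with integers $h\ge0$ and $0\le i<1/\delta$, up to and including the first power of two above $U$. Then $|G|=O(\Lambda/\delta)$.

We attach a scheme to each attainable vector $\mathbf y$, and then count the schemes.

*Targets.* Put $L(v)=\sum_{y_i<v}y_i$. Let $B(v)$ be the largest power of two not exceeding $1+L(v)$. Take as targets all powers of two in $G$, and both members of every pair of neighbors in $G$ at which $B$ differs. This gives
$$1=v_1<\dots<v_r,\qquad r=O(\Lambda),\qquad v_{j+1}\le2v_j.$$
Write $B_j=B(v_j)$. Call the cell $[v_j,v_{j+1}]$ *regular* if $B_{j+1}=B_j$. Every other cell is *thin*, meaning that $v_{j+1}\le(1+\delta)v_j$. The number of outcomes in $[v_j,v_{j+1})$ is at most
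$$L(v_{j+1})/v_j\le2B_{j+1}/v_j\le4B_{j+1}/v_{j+1}.\tag{11}$$

*Tests.* The scheme has three parts.

1. It tests each sum $L(v_j)$, with bound $2B_j$ and tolerance $\delta B_j$.
2. It contains the scheme of Lemma 5 with $t_j=\delta B_j/v_j$, $g_1=m$, and $g_j=4B_j/v_j$ for $j\ge2$. The hypotheses hold because $B_1=1$ and $g_{j+1}\ge2B_j/v_j$. By (11), $\mathbf y$ fits.
3. For each regular cell it contains the scheme of Lemma 4 with $B=B_j$. The hypothesis follows from (11) and $v_{j+1}-v_j\le v_j$.

*Accuracy.* Let $\mathbf y'$ match $\mathbf y$. Since $F_{\mathbf y}(v_j)=v_jn_j(\mathbf y)-L(v_j)$, we have $|F_{\mathbf y'}(v_j)-F_{\mathbf y}(v_j)|\le2\delta B_j$. By Lemma 4, $|F_{\mathbf y'}-F_{\mathbf y}|\le6\delta B_j$ throughout a regular cell.

Fix $k$. If $\theta_k(\mathbf y)=0$, there is nothing to prove. Otherwise $\theta_k(\mathbf y)\in[v_j,v_{j+1})$ for some $j$, and
$$\bar\theta_k(\mathbf y)\ge L(v_j)+1\ge B_j.$$
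In a regular cell, use (7) and (8) at $v=\theta_k(\mathbf y)$. They give $\bar\theta_k(\mathbf y')\ge\bar\theta_k(\mathbf y)-6\delta B_j$. In a thin cell, use them at $v=v_j$. They give $\bar\theta_k(\mathbf y')\ge(1-\delta)\bar\theta_k(\mathbf y)-2\delta B_j$. In both cases
$$\bar\theta_k(\mathbf y')\ge(1-6\delta)\bar\theta_k(\mathbf y)\ge\bar\theta_k(\mathbf y)/(1+\varepsilon).$$

*Enumeration.* The volume of the scheme is at most
$$(2/\delta)^r\cdot m(32/\delta)^r\cdot2^{O(r/\sqrt\delta)}=2^{O(\Lambda/\sqrt\delta)}.$$
There are $\delta^{-O(\Lambda)}$ ways to choose $O(\Lambda)$ targets from $G$. There are $2^{O(\Lambda)}$ choices of the monotone sequence $(B_j)$, and $2^{O(\Lambda/\sqrt\delta)}$ choices from Lemma 4. These data determine the scheme. Apply Theorem 1 for every choice and return the union of the results. □

For costs, no assumption on the range is needed.

**Theorem 3** *Let a dynamic program of size $N$ have $m$ nonnegative rational cost outcomes. An $\varepsilon$-fair frontier can be computed in time $(m/\varepsilon)^{O(1/\sqrt\varepsilon)}N^{O(1)}$.*

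**Proof.** The vector $\mathbf y=0$ is handled by one test, which counts positive outcomes with bound $1$ and tolerance $1/2$.

Let $\mathbf y\ne0$, and take $\delta$ as before. The largest coordinate of $\mathbf y$ has at most $N$ possible values, and we try them all. Rescale the outcomes so that this coordinate equals $U=m/\delta$. Define $\Lambda$ and $G$ as before, so that $\Lambda=O(\log(m/\varepsilon))$.

Now put $L(v)=\sum_{y_i>v}y_i$, and let $B(v)$ be the largest power of two not exceeding $U+L(v)$. Choose targets from this monotone function as in Theorem 2, and classify the cells in the same way.

Test each $H_{\mathbf y}(v_j)$ with bound $2B_j$ and tolerance $\delta B_j$. The vector $\mathbf y$ fits because $H_{\mathbf y}\le L$. The interior of a cell contains at most $L(v_j)/v_j\le2B_j/v_j$ outcomes, so we can add the scheme of Lemma 4 in each regular cell. Every matching $\mathbf y'$ then satisfies
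$$|H_{\mathbf y'}(v)-H_{\mathbf y}(v)|\le5\delta B(v)\tag{12}$$
at all targets and throughout all regular cells.

Fix $k$, and let $z$ be the $k$-th largest coordinate of $\mathbf y$. If $z\le1$, take $v=1$. Otherwise $z\in(v_j,v_{j+1}]$ for some $j$. Take $v=z$ if this cell is regular and $v=v_{j+1}$ if it is thin.

In every case $v\ge z$, so $B(v)\le U+L(v)\le2T_k(\mathbf y)$. By (8),
$$kv+H_{\mathbf y}(v)\le(1+\delta)T_k(\mathbf y),$$
where for $z\le1$ we use $k\le m=\delta U\le\delta T_k(\mathbf y)$. Together with (7) and (12), this gives $T_k(\mathbf y')\le(1+11\delta)T_k(\mathbf y)\le(1+\varepsilon)T_k(\mathbf y)$.

As in Theorem 2, both the volume and the number of schemes for each rescaling are $2^{O(\Lambda/\sqrt\delta)}$. Theorem 1 completes the proof. □

### 4.3 Consequences

A frontier is computed before any preferences are stated. Let $\Phi$ be an aggregation function that is positively homogeneous and weakly consistent with fair dominance. Then $\varepsilon$-covering loses at most a factor $1+\varepsilon$ in $\Phi$, so one frontier contains a nearly optimal pattern for every such $\Phi$.

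For benefits, this class includes the fair ordered weighted averages, the geometric mean, and the functions "mean minus inequality" of Ogryczak (2005, Table 1). For costs, it includes all monotone symmetric norms (Marshall and Olkin, 1979). It also includes the *reference point problems*
$$\max_{x\in Q}\min_k\frac{\bar\theta_k(\mathbf f(x))}{\bar\theta_k(\mathbf z)}\quad\text{(benefits)},\qquad\min_{x\in Q}\max_k\frac{T_k(\mathbf f(x))}{T_k(\mathbf z)}\quad\text{(costs)},\tag{13}$$
where $\mathbf z$ is a given positive vector.

**Corollary 2** *For fixed $\varepsilon$, an $\varepsilon$-fair frontier is computable in polynomial time in each of the following cost problems. Hence each has a polynomial-time approximation scheme for any monotone symmetric norm given by a value oracle.*

*(a) Choose for each user one of an explicit list of options, subject to a budget on total consumption.*

*(b) Choose a path between two vertices of a directed graph. The outcomes are its nonnegative arc lengths, padded with zeros.*

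*(c) Place at most $p$ facilities at vertices of a tree with nonnegative edge lengths. The outcomes are the distances from the vertices to their nearest facilities.*

**Proof.** In (a), use one state for each user and one for each initial segment of the users. The budget is preserved through $c$.

In (b), let the graph have $n$ vertices and add a loop of length zero at the destination. States recording a vertex and a number of steps generate all walks of $n-1$ steps from the origin to the destination. Deleting cycles from a walk increases no $T_k$.

In (c), we use the usual recursion on subtrees (compare Tamir, 1996). Assignment to nearest facilities, with ties broken by a fixed order of sites, divides the tree into at most $p$ connected parts. Conversely, any such division with one site named for each part is feasible, and reassigning clients to their nearest sites increases no outcome. It therefore suffices to generate these divisions.

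Root the tree. A state specifies a vertex with its first several child subtrees, the site serving that vertex, and the number of parts. A rule attaches the next child subtree. It either keeps the two top parts separate or, if their sites agree, merges them. An item assigns one vertex to one site. This program has polynomial size.

In all three cases Theorem 3 applies. □

Theorem 2 applies in the same way to benefits of polynomially bounded range. Examples are problem (a) and deterministic multiperiod plans with polynomially many states and transitions and one outcome per period.

## 5 Lower bounds

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma of Impagliazzo, Paturi and Zane (2001). It states that, for some $\xi>0$, satisfiability of 3-CNF formulas with $J$ clauses cannot be decided in time $O(2^{\xi J})$.

**Theorem 4** *There is a constant $\gamma_0>0$ such that the following holds for every fixed $\varepsilon\le1/324$.*

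*(a) There are arbitrarily large cost instances in which every $\varepsilon$-fair frontier has at least $m^{\gamma_0/\sqrt\varepsilon}$ members. There are also arbitrarily large benefit instances in which it has at least $(mU)^{\gamma_0/\sqrt\varepsilon}$ members. In both cases $N$ is polynomial in $m$.*

*(b) Under ETH, no algorithm finds a $(1+\varepsilon)$-approximate solution of (13) in time $O(N^{\gamma_0/\sqrt\varepsilon})$ for costs, or in time $O((NU)^{\gamma_0/\sqrt\varepsilon})$ for benefits.*

*(c) For benefits of unrestricted range, finding such a solution is NP-hard.*

**Proof.** Put $q=\lfloor1/(9\sqrt\varepsilon)\rfloor\ge2$ and $\rho=1+1/q$. For $j=1,\dots,J$ define
$$v_j=\rho^j,\quad n_j=1\quad\text{(benefits)},\qquad v_j=\rho^{-j},\quad n_j=\lceil\rho^{2j}\rceil\quad\text{(costs)}.$$
In both cases $\rho^j\le n_jv_j\le2\rho^j$.

Block $j$ consists of three groups of $2n_j$ users. In a *level* group all users receive $v_j$. In a *spread* group half receive $(1-\frac1{3q})v_j$ and half receive $(1+\frac1{3q})v_j$. Let $s_j\in\{0,1,2,3\}$ be the number of spread groups in block $j$. All consumptions are zero.

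Since $1+\frac1{3q}<\rho(1-\frac1{3q})$, the blocks appear in the order $1,\dots,J$ when the outcomes are sorted from worst to best. Consider the total of the worst $6(n_1+\dots+n_{j-1})+3n_j$ outcomes. It depends only on $s_j$. Each unit of $s_j$ worsens it by $n_jv_j/(3q)\ge\rho^j/(3q)$. It never exceeds $12\sum_{i\le j}\rho^i\le24q\rho^j$. As $\varepsilon<1/(72q^2)$, we obtain
$$\mathbf y'\ \varepsilon\text{-covers }\mathbf y\quad\Longrightarrow\quad s_j(\mathbf y')\le s_j(\mathbf y)\ \text{ for all }j.\tag{14}$$
Conversely, the inequalities on the right imply weak fair dominance, by the principle of transfers.

For benefits take $U=2\rho^J$. Then $mU$ for benefits, and $m$ for costs, are at most $12J\rho^{2J}$. For large $J$ this is $2^{O(J/q)}$.

For (a), take $J$ even and pair the blocks. In each pair, choose one block to be fully spread and leave the other level. These independent choices form a dynamic program of size polynomial in $m$. By (14), a frontier must contain all $2^{J/2}$ patterns. This proves (a).

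For (b) and (c), take a formula with $J$ clauses of three literals each. Associate the groups of block $j$ with the literals of clause $j$. A truth assignment spreads exactly the groups of its false literals. One binary choice per variable again gives a dynamic program of size polynomial in $m$. Let $\mathbf z$ have $s_j=2$ for all $j$.

If the formula is satisfiable, some attainable vector weakly fairly dominates $\mathbf z$. The outcome vector of any $(1+\varepsilon)$-approximate solution of (13) then $\varepsilon$-covers $\mathbf z$. By (14), it comes from a satisfying assignment. Hence an approximate solution decides satisfiability.

For large $J$, both $N$ for costs and $NU$ for benefits are $2^{O(J/q)}$. With $\gamma_0$ small enough, the running times in (b) would contradict ETH. For benefits we have $m=6J$, and all numbers have polynomial length, so the reduction takes polynomial time. This proves (c). □

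These instances are path problems in series-parallel graphs. The bounds thus apply already to very simple dynamic programs.

## 6 Conclusions

For problems given by explicit dynamic programs, all fair compromises among an unbounded number of users can be approximated in polynomial time, to any fixed accuracy. This holds for arbitrary nonnegative costs and for benefits of polynomially bounded range. The degree of the polynomial has the optimal order $1/\sqrt\varepsilon$. Targets reduce the ordered outcomes to logarithmically many additive criteria, and Theorem 1 makes that many criteria tractable.

The constants in our exponents are large, and we make no claim of practical speed. The method also relies on pieces of a solution being exchangeable independently. It therefore does not cover the general assignment problem, for which we leave the existence of such a scheme open.
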